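# Singular Values and the Rate of Convergence of Broyden's Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Gay proved that Broyden's rank-one methods solve $n$ nonsingular linear equations in at most $2n$ steps. We prove a quantitative form of this theorem in which the dimension does not appear. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the relative error in the initial Jacobian approximation, and let $g_j$ be the geometric mean of the first $j$ of them. On a linear system in Hilbert space with $\sigma_1<1$, the relative error of Broyden's good method after $2k$ steps is at most $C^k(g_1\cdots g_k)^2$, where $C$ depends only on $\sigma_1$.

For nonlinear systems whose Jacobian is invertible and Lipschitz at the root, we treat every well-defined run of the good method with summable errors. After $k$ steps, for large $k$, the error is at most $(Ck^{-\alpha})^k$ if $\sigma_j=O(j^{-\alpha})$, and at most $\exp(-c'k^{1+\beta})$ if $\sigma_j=O(\exp(-cj^\beta))$. Here $\alpha,\beta>0$ are arbitrary, whereas the classical least-change estimate stops at $\alpha=1/2$. In infinite dimensions, no deterministic method using one function value per step has better worst-case rates, apart from the constants $C$ and $c'$.

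## Contents

1. Introduction
2. Rate of Convergence on Linear Systems
3. Rate of Convergence of Broyden's Method on Nonlinear Systems
4. Lower Bounds
5. Concluding Remarks
6. References

## 1. Introduction

The methods of Broyden [1965] seek a zero $x^*$ of a map $f:X\to X$ at the cost of one function value per step. We take $X$ to be a real Hilbert space, such as $\mathbb R^n$, and write $u^Tv$ for its inner product. Given $x_0$ and a bounded invertible $H_0$, put $f_k=f(x_k)$ and, while $f_k\ne0$, compute

$$s_k=-H_kf_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=f_{k+1}-f_k, \tag{1.1a}$$

$$H_{k+1}=H_k+(s_k-H_ky_k)v_k^T,\qquad v_k^Ty_k=1,\qquad \lambda_k\equiv-v_k^Tf_k\ne0. \tag{1.1b}$$

The last condition keeps $H_{k+1}$ invertible. If $f_k=0$, all later iterates equal $x_k$. The *bad* method takes $v_k=y_k/\|y_k\|^2$. The *good* method takes $v_k=H_k^Ts_k/(s_k^TH_ky_k)$, so that $B_k=H_k^{-1}$ obeys

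$$B_{k+1}=B_k+(y_k-B_ks_k)s_k^T/\|s_k\|^2. \tag{1.2}$$

It is *well defined* if every $B_k$ produced by (1.2) is invertible. Throughout, $A=f'(x^*)$ is bounded and invertible, and

$$e_k=x_k-x^*,\qquad E_k=A^{-1}B_k-I .$$

Two kinds of results describe the speed of these methods. The first counts dimensions. Gay [1977] showed that (1.1) terminates within $2n$ steps on linear systems in $\mathbb R^n$, and deduced that the good method is locally $2n$-step quadratically convergent. Gerber and Luk [1981] and O'Leary [1995] refined and explained the termination theorem. Mannel [2021] replaced $n$ by the number of nonlinear equations, for a suitable $B_0$. These results give little information when the number of steps is small compared with the dimension being counted, as is usual for discretized operator equations.

The second kind uses the least-change property of (1.2). On a linear system it gives $\sum_k\|E_ks_k\|^2/\|s_k\|^2\le\|E_0\|_F^2$, and hence an error bound of the form $(C/\sqrt k)^k$. See [Broyden, 1970], and for nonlinear systems [Broyden, Dennis, & Moré, 1973] and [Lin, Ye, & Zhang, 2021]. Sachs [1986], Griewank [1987], and Kelley and Sachs [1991] carried superlinear convergence over to Hilbert space, where compactness of $E_0$ suffices. These papers, and Griewank's in particular, are the closest earlier work that we know. A bound on a sum of squares, however, cannot by itself give a power of $k$ better than $k^{-1/2}$ per step, however fast the singular values $\sigma_j$ of $E_0$ decay. By contrast, the residual of GMRES on a linear system is governed by the product $\sigma_1\cdots\sigma_k$ [Moret, 1997].

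We show that a product of singular values also governs Broyden's method, although the method enforces only its latest secant equation. For a nonincreasing sequence $\tau=(\tau_j)$ of nonnegative numbers, let

$$G_k(\tau)=\prod_{j=1}^k(\tau_1\cdots\tau_j)^{2/j}. \tag{1.3}$$

In Section 2 we prove an inequality for the whole family (1.1) on linear systems; Gay's termination theorem is the degenerate case of the argument. For the good method with $\sigma_1<1$ it gives $\|e_{2k}\|\le C^kG_k(\sigma)\|e_0\|$. In Section 3 we treat the good method on nonlinear systems and obtain the rates stated in the abstract, with constants independent of the dimension when the start is close enough. Section 4 shows that these rates are optimal up to their constants. It also shows that, for superpolynomial decay, the good method can spend two steps on each singular value. Section 5 contains some concluding remarks.

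## 2. Rate of Convergence on Linear Systems

For a bounded operator $T$ between Hilbert spaces, let

$$\sigma_j(T)=\inf\{\|T-F\|:\operatorname{rank}F<j\},\qquad \pi_m(T)=\sigma_1(T)\cdots\sigma_m(T),\qquad \pi_0(T)=1.$$

Let $\operatorname{vol}(z_1,\dots,z_m)$ be the square root of the Gram determinant of $z_1,\dots,z_m$. We use the following standard facts [Gohberg & Krein, 1969, Ch. II]:

$$\sigma_{i+j-1}(S+T)\le\sigma_i(S)+\sigma_j(T),\qquad \sigma_j(RTS)\le\|R\|\,\sigma_j(T)\,\|S\|,$$

$$\operatorname{vol}(Tz_1,\dots,Tz_m)\le\pi_m(T)\operatorname{vol}(z_1,\dots,z_m). \tag{2.1}$$

If $T$ has a finite-dimensional domain, then $\pi_m(T)$ is the largest value of the left side of (2.1) over orthonormal $z_1,\dots,z_m$, or zero if there is no such tuple. In particular, $\pi_m(ST)\le\pi_m(S)\pi_m(T)$.

Gay's proof shows that a certain independent set loses one vector every two steps. We measure this loss by volumes. The following lemma, which is used again in Section 3, turns volume inequalities into a rate.

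**Lemma 2.1:** Let $k\ge1$. Suppose that nonnegative numbers $V(a,m)$ and $p_1,\dots,p_k$ satisfy $V(a,1)>0$ for $0\le a\le2k$, and that whenever $a\ge0$, $m\ge1$, and $a+2m\le2k$,

$$V(a,m+1)\le V(a,1)\,V(a+1,m), \tag{2.2a}$$

$$V(a+1,m)\le p_m\,V(a,m), \tag{2.2b}$$

$$V(a,1)\,V(a+2,m)\le p_m\,V(a,m+1). \tag{2.2c}$$

Then for the same $a$ and $m$,

$$\prod_{j=1}^m\frac{V(a+2j,1)}{V(a,1)}\le(p_1\cdots p_m)^2, \tag{2.3}$$

and moreover

$$V(2k,1)\le V(0,1)\prod_{j=1}^kp_j^{2/j}. \tag{2.4}$$

*Proof:* By (2.2a,b), $V(a,m+1)\le p_mV(a,1)V(a,m)$. Induction on $m$ gives

$$V(a,m+1)\le p_1\cdots p_m\,V(a,1)^{m+1}.$$

Applying (2.2c) to the pairs $(a,m),(a+2,m-1),\dots,(a+2m-2,1)$ gives

$$\prod_{j=0}^mV(a+2j,1)\le p_1\cdots p_m\,V(a,m+1). \tag{2.5}$$

These two inequalities imply (2.3). In particular, all the $p_j$ are positive.

Put $\varphi_i=\ln V(2i,1)$. With $a=2(k-m)$, inequality (2.3) reads

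$$\varphi_k+\cdots+\varphi_{k-m+1}-m\varphi_{k-m}\le2\sum_{j=1}^m\ln p_j,\qquad1\le m\le k.$$

Multiply this by $c_m$ and sum over $m$, where $c_m=1/(m(m+1))$ for $m<k$ and $c_k=1/k$. Since $\sum_{m=j}^kc_m=1/j$, the right sides add up to $\sum_j(2/j)\ln p_j$. On the left, $\varphi_k$ has coefficient $1$ and $\varphi_0$ has coefficient $-1$. For $0<j<k$, the coefficient of $\varphi_{k-j}$ is $1/(j+1)-jc_j=0$. This proves (2.4). ∎

**Theorem 2.2:** Apply any form of (1.1) to $f(x)=Ax-b$, and suppose $f_{2k}\neq0$. Suppose that $\sigma_j(I-H_iA)\le\tau_j$ for $1\le j\le k$ and $0\le i<2k$. Then the scaled steps $z_i=s_i/(\lambda_0\cdots\lambda_{i-1})$ satisfy

$$\prod_{j=1}^k\frac{\|z_{2j}\|}{\|z_0\|}\le\prod_{j=1}^k(\tau_1\cdots\tau_j)^2\qquad\text{and}\qquad\|z_{2k}\|\le G_k(\tau)\,\|z_0\|.$$

*Proof:* Let $M_i=I-H_iA$. Then $M_is_i=s_i-H_iy_i=-H_if_{i+1}$, so (1.1b) gives

$$M_{i+1}=M_i-(M_is_i)v_i^TA,\qquad s_{i+1}=(1-v_i^Tf_{i+1})M_is_i=\lambda_iM_is_i.$$

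Hence $M_iz_i=z_{i+1}$ and $M_{i+1}z_i=0$, and the range of $M_i-M_{i+1}$ lies in the span of $z_{i+1}$. It follows that for $j\ge a$,

$$M_az_j\in z_{j+1}+\operatorname{span}\{z_{a+1},\dots,z_j\}.$$

Put $V(a,m)=\operatorname{vol}(z_a,\dots,z_{a+m-1})$ and $p_m=\tau_1\cdots\tau_m$. A unit triangular change of vectors preserves volume, so

$$V(a+1,m)=\operatorname{vol}(M_az_a,\dots,M_az_{a+m-1}). \tag{2.6}$$

With (2.1), this gives (2.2b).

Let $Q$ be the orthogonal projection onto $z_a^\perp$. Then

$$V(a,m+1)=\|z_a\|\operatorname{vol}(Qz_{a+1},\dots,Qz_{a+m}),$$

which gives (2.2a). Finally, $M_{a+1}=M_{a+1}Q$, so (2.6) and (2.1) give

$$V(a+2,m)\le p_m\operatorname{vol}(Qz_{a+1},\dots,Qz_{a+m}).$$

This is (2.2c), and Lemma 2.1 applies. ∎

In $\mathbb R^n$ we have $V(0,n+1)=0$. Thus (2.5), with $a=0$ and $m=n$, is incompatible with $f_{2n}\ne0$, and we recover Gay's termination theorem.

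For the good and bad methods, the singular values at every step are controlled by those at the start.

**Theorem 2.3:** Let $f(x)=Ax-b$ and $\sigma_j=\sigma_j(E_0)$. Suppose $\sigma_1<1$ and $e_0\ne0$, and put $\kappa=(1+\sigma_1)/(1-\sigma_1)$. Then the good method is well defined, and for every $k\ge1$,

$$\|e_{2k}\|\le\kappa\,(1-\sigma_1)^{-4k}\,G_k(\sigma)\,\|e_0\|, \tag{2.7}$$

$$\prod_{j=1}^k\frac{\|e_{2j}\|}{\|e_0\|}\le\prod_{j=1}^k\kappa\,(1-\sigma_1)^{-4j}(\sigma_1\cdots\sigma_j)^2. \tag{2.8}$$

The same statements hold for the bad method, with $\sigma_j=\sigma_j(I-AH_0)$ and with $f_i$ in place of $e_i$.

*Proof:* We may assume $f_{2k}\ne0$. Let $P_i$ be the orthogonal projection onto the span of $s_i$. By (1.2), $E_{i+1}=E_i(I-P_i)$. Thus $\sigma_j(E_i)\le\sigma_j$, and every $B_i=A(I+E_i)$ is invertible. Since $I-H_iA=(I+E_i)^{-1}E_i$, Theorem 2.2 applies with $\tau_j=\sigma_j/(1-\sigma_1)$.

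From (1.1b) we find $v_i=H_{i+1}^Ts_i/\|s_i\|^2$. Using $E_{i+1}s_i=0$, we obtain

$$\lambda_i=\frac{s_i^T(I+E_{i+1})^{-1}(I+E_i)s_i}{\|s_i\|^2}=1+\frac{s_i^T(I+E_{i+1})^{-1}E_is_i}{\|s_i\|^2}.$$

So $|\lambda_i|\le1/(1-\sigma_1)$. Both bounds now follow from $e_i=-(I+E_i)s_i$.

For the bad method, $N_i=I-AH_i$ obeys $N_{i+1}=N_i(I-y_iy_i^T/\|y_i\|^2)$, so $\sigma_j(N_i)\le\sigma_j$. From $y_i=-(I-N_i)f_i$ we get $0<\lambda_i\le\|f_i\|/\|y_i\|\le1/(1-\sigma_1)$. Apply Theorem 2.2 in the inner product $(Au)^T(Av)$. There $s_i$ has norm $\|y_i\|$, and $I-H_iA$ has the singular values of $N_i$. The bounds follow as before. ∎

Carleman's inequality states that $\sum_j(a_1\cdots a_j)^{1/j}\le \mathrm e\sum_ja_j$ for $a_j\ge0$ [Hardy, Littlewood, & Pólya, 1952, Theorem 334]. Together with the inequality of the arithmetic and geometric means, it gives

$$G_k(\sigma)\le\Big(\frac{\mathrm e}{k}\sum_{j=1}^k\sigma_j^p\Big)^{2k/p}\qquad\text{for every }p>0. \tag{2.9}$$

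The case $p=2$ of (2.7) and (2.9) is the classical rate. If $\sum_j\sigma_j^p<\infty$ for some $p<2$, the mean reduction per step improves from $O(k^{-1/2})$ to $O(k^{-1/p})$.

## 3. Rate of Convergence of Broyden's Method on Nonlinear Systems

This section concerns the good method. Suppose that $f(x^*)=0$ and that, on a ball about $x^*$, $f$ is continuously differentiable with

$$\|A^{-1}f'(x)-I\|\le L\|x-x^*\|. \tag{3.1}$$

Replacing $f$ and $B_k$ by $A^{-1}f$ and $A^{-1}B_k$ changes neither $x_k$ nor $E_k$, so in the proofs we take $A=I$. Put $h_k=L\|e_k\|$. While the iterates lie in the ball, $y_k=(I+R_k)s_k$ with $\|R_k\|\le\max\{h_k,h_{k+1}\}$, and

$$E_{k+1}=E_k(I-P_k)+R_kP_k, \tag{3.2a}$$

$$e_{k+1}=-E_ks_k+(e_k-f_k),\qquad\|e_k-f_k\|\le\tfrac12h_k\|e_k\|. \tag{3.2b}$$

Our working hypothesis is that the method is well defined, that $x_0$ lies in the ball, and that

$$h_0\le1,\qquad\|e_{k+1}\|\le\tfrac14\|e_k\|\quad\text{for all }k\ge0. \tag{3.3}$$

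We assume neither that $E_0$ is small nor that the $H_k$ are uniformly bounded. The next lemma shows how (3.3) arises. It is essentially known, and its proof follows Broyden, Dennis, and Moré [1973] and Kelley and Sachs [1991].

**Lemma 3.1:** (a) If $x_0$ lies in the ball, $\|E_0\|\le1/10$, and $h_0\le1/20$, then the method is well defined and (3.3) holds.

(b) Suppose that $E_0$ is compact, that the method is well defined, and that either $f$ is affine or $\sum_k\|e_k\|<\infty$. Then (3.3) holds after finitely many steps are discarded.

*Proof:* (a) If the errors have contracted by $1/4$ up to step $k$, then (3.2a) gives $\|E_k\|\le\frac1{10}+\frac43h_0\le\frac16$. Hence $e_{k+1}=(I+E_k)^{-1}(E_ke_k+e_k-f_k)$ has norm at most $\frac65(\frac16+\frac1{40})\|e_k\|\le\frac14\|e_k\|$.

(b) Each update has rank at most one, so $E_k$ stays compact. We may therefore assume that all iterates lie in the ball, and also that the method does not terminate. In both cases $\sum_k\|R_k\|<\infty$. For any unit vector $\omega$, (3.2a) gives

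$$\|E_{k+1}^T\omega\|^2\le\|E_k^T\omega\|^2-\|P_kE_k^T\omega\|^2+\|R_k\|^2.$$

Thus $\|P_kE_k^T\omega\|\to0$, which means that $E_ks_k/\|s_k\|\to0$ weakly.

By (3.2a), these vectors lie in the set

$$\Big\{E_0u+\sum_ic_iR_is_i/\|s_i\|:\ \|u\|\le1,\ |c_i|\le1\Big\},$$

which is relatively compact. So they tend to zero in norm. Now (3.2b) gives $\|e_{k+1}\|\le o(1)(\|e_k\|+\|e_{k+1}\|)$, and hence $\|e_{k+1}\|/\|e_k\|\to0$. ∎

The main estimate says that, over a stretch of $2k$ steps, nonlinearity only puts a floor under the singular values.

**Theorem 3.2:** Assume (3.1) and (3.3). Let $\ell\ge0$ and $k\ge1$, and put $\tau_j=\max\{\sigma_j(E_\ell),\,h_\ell^{1/(4k)}\}$. Then

$$\|e_{\ell+2k}\|\le4\cdot16^{2k}\,G_k(\tau)\,\|e_\ell\|.$$

*Proof:* We may take $\ell=0$. Put $N=2k$, $h=h_0$, and $t=h^{1/(2N)}\le1$, and assume $e_N\ne0$. By (3.3),

$$\tfrac34\|e_j\|\le\|s_j\|\le\tfrac54\|e_j\|,\qquad\|s_j\|\le2^{i-j}\|s_i\|\quad(i\le j).$$

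For $0\le a\le N$, let $S_a=[s_a,\dots,s_N]$, regarded as an operator from $\mathbb R^{N-a+1}$ to $X$. Then $\|s_a\|\le\|S_a\|\le2\|s_a\|$.

We first derive a recursion for $S_a$. Let $K_a=E_0(I-P_0)\cdots(I-P_{a-1})$. Then

$$\sigma_j(K_a)\le\tau_j,\qquad K_{a+1}=K_{a+1}(I-P_a),\qquad\|E_a-K_a\|\le\tfrac43h.$$

By (3.2b), $e_{j+1}=-K_js_j+r_j$ with $\|r_j\|\le\frac{13}6h\|e_j\|$. For $a\le j$, applying the projections one at a time shows that

$$K_js_j=K_a(I-P_a)\cdots(I-P_{j-1})s_j=K_a\Big(s_j-\sum_{i=a}^{j-1}c_{ij}s_i\Big),\qquad|c_{ij}|\le\frac{\|s_j\|}{\|s_i\|}\le2^{i-j}.$$

Hence $[e_{a+1},\dots,e_{N+1}]=-K_aS_aC_a+[r_a,\dots,r_N]$, where $C_a$ is triangular and $\|C_a\|\le2$. Taking differences of consecutive columns is right multiplication by a matrix of norm at most $2$. So for $0\le a<N$,

$$S_{a+1}=K_aS_aD_a+Z_a,\qquad\|D_a\|\le4,\qquad\|Z_a\|\le\zeta\equiv6h\|e_0\|. \tag{3.4}$$

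Next we define volumes that tolerate the errors $Z_a$. Put $\theta_j=6t^{N+j}\|e_0\|$, so that $\theta_{j+1}=t\theta_j$ and $\theta_0\ge\dots\ge\theta_N=\zeta$. If $\|s_N\|\le\theta_0$, then

$$\|e_N\|\le8t^N\|e_0\|\le8G_k(\tau)\|e_0\|,$$

and we are done. Assume therefore that $\|s_N\|>\theta_0$. For $a+m-1\le N$ and any operator $Y$ with finite-dimensional domain, let

$$\Phi_{a,m}(Y)=\max_{0\le i\le m}\pi_i(Y)\,\theta_{a+i}\theta_{a+i+1}\cdots\theta_{a+m-1},\qquad V(a,m)=\Phi_{a,m}(S_a),$$

where an empty product is $1$. Our assumption gives $V(a,1)=\|S_a\|\ge\theta_a$.

We claim that if $\sigma_j(K)\le\tau_j$ for all $j$, $\|D\|\le4$, $\|Z\|\le\zeta$, and $a+m\le N$, then

$$\Phi_{a+1,m}(KYD+Z)\le8^m\tau_1\cdots\tau_m\,\Phi_{a,m}(Y). \tag{3.5}$$

Indeed, $\sigma_j(KYD+Z)\le2\max\{\sigma_j(KYD),\zeta\}$, so

$$\pi_i(KYD+Z)\le2^i\max_{0\le i'\le i}\pi_{i'}(KYD)\,\zeta^{i-i'}.$$

Because $\zeta\le\theta_j$ for $j\le N$, the left side of (3.5) is at most $2^m\Phi_{a+1,m}(KYD)$. The term of index $i$ in $\Phi_{a+1,m}(KYD)$ is at most $4^i\tau_1\cdots\tau_i\,t^{m-i}$ times the term of index $i$ in $\Phi_{a,m}(Y)$. Since $t\le\tau_j$ for all $j$, the claim follows.

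We now verify (2.2) with $p_m=16^m\tau_1\cdots\tau_m$. Deleting a column gives $\sigma_{j+1}(S_a)\le\sigma_j(S_{a+1})$, and so $\pi_{i+1}(S_a)\le\|S_a\|\pi_i(S_{a+1})$. Together with $\theta_a\le\|S_a\|$, this proves (2.2a). Inequality (2.2b) follows from (3.4) and (3.5).

For (2.2c), put $Y=(I-P_a)S_{a+1}$. For orthonormal $c_1,\dots,c_i$ we have

$$\|s_a\|\operatorname{vol}(Yc_1,\dots,Yc_i)=\operatorname{vol}(s_a,S_{a+1}c_1,\dots,S_{a+1}c_i)\le\pi_{i+1}(S_a).$$

Hence $\|s_a\|\pi_i(Y)\le\pi_{i+1}(S_a)$, and so $\|s_a\|\Phi_{a+1,m}(Y)\le V(a,m+1)$. By (3.4), $S_{a+2}=K_{a+1}YD_{a+1}+Z_{a+1}$. Thus (3.5) yields

$$V(a,1)V(a+2,m)\le2\|s_a\|\cdot8^m\tau_1\cdots\tau_m\,\Phi_{a+1,m}(Y)\le p_mV(a,m+1).$$

Lemma 2.1 now gives $\|s_N\|\le16^{2k}G_k(\tau)\|S_0\|$. Since $\|e_N\|\le\frac43\|s_N\|$ and $\|S_0\|\le\frac52\|e_0\|$, the theorem follows. ∎

Call a positive nonincreasing sequence $\tau$ *doubling* if $\tau_j\le D\tau_{2j}$ for some $D$ and all $j$. An example is $\tau_j=cj^{-\alpha}$, for any $c,\alpha>0$.

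**Theorem 3.3:** Assume (3.1) and (3.3).

(a) If $\sigma_j(E_0)\le\tau_j$ for a doubling sequence $\tau$, then

$$\|e_N\|\le(C\tau_N)^N\|e_0\|\qquad(N\ge1),$$

where $C$ depends only on $D$ and $\tau_1$.

(b) If $\sigma_j(E_0)\le c_0\exp(-cj^\beta)$ with $c_0,c,\beta>0$, then

$$\|e_N\|\le\exp(-c'N^{1+\beta})\|e_0\|\qquad(N\ge1),$$

where $c'>0$ depends only on $c_0$, $c$, and $\beta$.

If (3.3) is replaced by the hypotheses of Lemma 3.1(b), then both conclusions hold for all large $N$, with constants that may depend on the run.

*Proof:* We may assume that no $e_N$ vanishes, since the bounds hold trivially from the first such $N$ on. Put $\varepsilon_N=\|e_N\|/\|e_0\|$, so that $h_N\le\varepsilon_N\le4^{-N}$.

By (3.2a), $E_\ell$ equals $E_0$ times a contraction, plus terms of rank at most one whose norms are at most $h_0,\dots,h_{\ell-1}$. Removing the first $\lfloor j/2\rfloor$ of these terms shows that, for every $\ell$,

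$$\sigma_j(E_\ell)\le\sigma_{\lceil j/2\rceil}(E_0)+\tfrac43\,\varepsilon_{\lfloor j/2\rfloor}. \tag{3.6}$$

(a) Let $d=\log_2D$ and $D_1=D\mathrm e^d$. Doubling and the inequality $j^j/j!\le\mathrm e^j$ give

$$\tau_i\le D(j/i)^d\tau_j\quad(i\le j),\qquad(\tau_1\cdots\tau_j)^{1/j}\le D_1\tau_j,\qquad G_k(\tau)\le(D_1^2\tau_k)^{2k}. \tag{3.7}$$

In particular, $\tau_j\ge\tau_1/(Dj^d)$. So (3.6) gives $\sigma_j(E_\ell)\le C_0\tau_j$, with $C_0$ depending only on $D$ and $\tau_1$. For any $t\geq 0$, the sequence $\max\{C_0\tau_j,t\}$ is doubling with the same $D$. Theorem 3.2 and (3.7) therefore give

$$\varepsilon_{\ell+2k}\le C_1^k\max\{\tau_k^{2k},\varepsilon_\ell^{1/2}\}\,\varepsilon_\ell, \tag{3.8}$$

with $C_1$ depending only on $D$ and $\tau_1$.

Choose an integer $\nu\ge10$ with $4^{(\nu-2)/4}\ge C_1(DD_1)^2$, and put

$$\Gamma=\max\{1/\tau_\nu,\ C_1^{1/2}D(2\nu)^d\}.$$

By (3.7), $\Gamma$ is bounded in terms of $D$ and $\tau_1$. We show by induction that $\varepsilon_N\le\Gamma^N\tau_1\cdots\tau_N$. By (3.7), this proves (a).

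The claim is clear if $\Gamma\tau_N\ge1$, and hence for $N\le\nu$. For $N>\nu$, let $k=\lfloor N/\nu\rfloor$ and $\ell=N-2k$. It suffices to show that the factor multiplying $\varepsilon_\ell$ in (3.8) is at most $(\Gamma\tau_N)^{2k}$.

Since $N\le2\nu k$, we have $C_1^k\tau_k^{2k}\le(\Gamma\tau_N)^{2k}$. For the other term, note that $\ell\ge(\nu-2)k\ge8k$ and $\ell\ge N/2$. The induction hypothesis gives $\varepsilon_\ell^{1/\ell}\le\Gamma D_1\tau_\ell\le\Gamma DD_1\tau_N$. Therefore

$$C_1^k\varepsilon_\ell^{1/2}\le C_1^k\,4^{-\ell/4}\,\varepsilon_\ell^{2k/\ell}\le C_1^k\,4^{-(\nu-2)k/4}(\Gamma DD_1\tau_N)^{2k}\le(\Gamma\tau_N)^{2k}.$$

(b) Put $u_N=-\ln\varepsilon_N\ge N$. Suppose that $u_N\ge c_1N^\gamma$ for all $N$; this is true for $\gamma=1$. Let $\delta=\min\{\beta,\gamma\}$. We show that the same holds with exponent $1+\delta$ and a new positive constant. Finitely many repetitions then prove (b).

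By (3.6), $\sigma_j(E_\ell)\le C_0\exp(-c_2j^\delta)$ for some $C_0\ge1$ and $c_2>0$. In (1.3), the exponent of $\tau_j$ is $2\sum_{i=j}^k1/i\ge2(k-j+1)/k$. These exponents sum to $2k$, and those with $j\ge k/2$ sum to at least $k/4$. Theorem 3.2 thus gives

$$u_{\ell+2k}\ge u_\ell+\min\{c_3k^{1+\delta},\,u_\ell/16\}-C_2k$$

for some $c_3,C_2>0$.

Choose an integer $\nu\ge32C_2+2$ with $\frac{33}{32}(1-2/\nu)^{1+\delta}\ge1$. For $N>\nu$, take $k$ and $\ell$ as in (a). Then $u_\ell\ge\ell\ge32C_2k$, so

$$u_N\ge\min\{c_3k^{1+\delta},\ \tfrac{33}{32}u_\ell\}.$$

Since $k\ge N/(2\nu)$ and $\ell\ge(1-2/\nu)N$, induction yields $u_N\ge c'N^{1+\delta}$ with $c'=\min\{\nu^{-\delta},c_3(2\nu)^{-1-\delta}\}$.

For the last assertion, discard $k_0$ steps so that (3.3) holds. Since $E_{k_0}-E_0$ has rank at most $k_0$, we have $\sigma_{j+k_0}(E_{k_0})\le\sigma_j(E_0)$. So $E_{k_0}$ satisfies the same decay hypothesis with different constants. For large $N$, the shift of index is absorbed into $C$ or $c'$. In case (a) this uses (3.7), by which $\tau_N^{-k_0}$ grows at most polynomially. ∎

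## 4. Lower Bounds

We first show that no deterministic method has an essentially better worst case. The proof is a resisting-oracle argument of the kind used by Nemirovsky [1992].

**Theorem 4.1:** Let $X$ be infinite-dimensional, and let $1\ge\tau_1\ge\tau_2\ge\dots>0$. Consider any deterministic method that starts at a given $x_0$ and chooses $x_k$ as a function of $f_0,\dots,f_{k-1}$. There is an affine $f$, with invertible Jacobian $A$ and $e_0\ne0$, such that $\sigma_j(A^{-1}-I)\le\tau_j$ for all $j$ and

$$\|e_k\|\ge3^{-k-1}\tau_1\cdots\tau_k\,\|e_0\|\qquad\text{for all }k.$$

*Proof:* Translate so that $x_0=0$. We construct orthonormal sequences $q_1,q_2,\dots$ and $b_0,b_1,\dots$, and set

$$f(x)=x+Kx-b_0,\qquad K=\tfrac12\sum_{j\ge1}\tau_jb_jq_j^T.$$

Choose the unit vector $b_0$ arbitrarily. When the method produces $x_k$, choose $q_k$ so that $x_k\in\operatorname{span}\{q_1,\dots,q_k\}$. Then choose $b_k$ orthogonal to $q_1,\dots,q_k,b_0,\dots,b_{k-1}$. Later choices do not affect $f(x_k)$. For $A=I+K$ we have $\|A\|\le3/2$ and $\|A^{-1}\|\le2$, so $\sigma_j(A^{-1}-I)=\sigma_j(A^{-1}K)\le\tau_j$.

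Write $x_k=\sum_{i\le k}c_iq_i$, and let $t_j=\|f_k\|+(\sum_{i>j}c_i^2)^{1/2}$. For $1\le j\le k$,

$$b_j^Tf_k=\tfrac12\tau_jc_j+b_j^T\sum_{i>j}c_iq_i.$$

Hence $|c_j|\le2t_j/\tau_j$, and $t_{j-1}\le t_j+|c_j|\le3t_j/\tau_j$. Also $b_0^Tf_k=b_0^Tx_k-1$, so $t_0\ge1$. Thus $\|f_k\|=t_k\ge3^{-k}\tau_1\cdots\tau_k\|f_0\|$. The result follows because $\|A\|\|A^{-1}\|\le3$. ∎

The operator $A^{-1}-I$ here is $E_0$ for the choice $B_0=I$. The lower bound is at least $(\tau_k/9)^k\|e_0\|$ for $k\ge1$. For $\tau_j=c_0\exp(-cj^\beta)$ it is at least $\exp(-c''k^{1+\beta})\|e_0\|$ for some $c''$. So both parts of Theorem 3.3 are optimal apart from their constants, even on linear problems.

When the $\tau_j$ decay rapidly, the product $(\tau_1\cdots\tau_k)^2$ in (2.8) is much larger than the product $\tau_1\cdots\tau_{2k}$ in Theorem 4.1. The next theorem shows that this difference belongs to Broyden's method and is not a defect of our estimate. It is a quantitative counterpart of Gay's observation that all $2n$ steps may be needed.

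**Theorem 4.2:** Let $1>\tau_1\ge\tau_2\ge\dots>0$, and let $f(x)=x$ on $X=\ell^2$. There are $x_0\ne0$ and $B_0$, with $\sigma_j(E_0)\le\tau_j$ for all $j$, such that the good method satisfies

$$\|e_{2k}\|\ge(14k)^{-4k}(\tau_1\cdots\tau_k)^2\,\|e_0\|\qquad\text{for all }k\ge1.$$

*Proof:* We prescribe the limit $W$ of the operators $E_k$ and find the whole run as a fixed point. Write the coordinates of $u\in\ell^2$ as $u(0),u(1),\dots$. Put $w_j=\tau_j/2$, and define $W$ by $(Wu)(m)=w_{m+1}u(m+1)$. For $i,m\ge0$ and $k\ge-1$, let

$$\rho_i=\frac{w_{\lfloor i/2\rfloor+1}}{8(i+1)(i+2)},\qquad\gamma_i=\rho_0\cdots\rho_{i-1},\qquad\mu_{k,m}=2^{-m}\prod_{j=1}^m\frac{w_{j+\lceil k/2\rceil}}{w_j}.$$

Then $\mu_{k,m}\le2^{-m}$, and $\mu_{k,m}$ is nonincreasing in $k$. Since $\sum_{i\ge0}1/((i+1)(i+2))=1$,

$$\sum_{i>k}\rho_i\,\mu_{i+1,m}\le\tfrac18w_{\lceil k/2\rceil+1}\,\mu_{k+2,m}=\tfrac14w_{m+1}\,\mu_{k,m+1}. \tag{4.1}$$

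Let $\mathcal U$ be the set of sequences $(u_k)_{k\ge0}$ of vectors in $\ell^2$ with $u_k(0)=1$ and $|u_k(m)|\le\mu_{k,m}$. It is convex, and it is compact in the product of the norm topologies. On it, $1\le\|u_k\|\le2$. For a point of $\mathcal U$, define

$$s_k=\gamma_ku_k,\qquad x_k=-\sum_{i\ge k}s_i,\qquad T_k=-\sum_{i\ge k}\frac{x_{i+1}s_i^T}{\|s_i\|^2}.$$

Since $\rho_i\le1/2$, we have $|x_{i+1}(m)|\le2\gamma_{i+1}\mu_{i+1,m}$. Also $\|s_i\|\ge\gamma_i$. So both series converge in norm, uniformly on $\mathcal U$, and (4.1) gives

$$\|\text{row }m\text{ of }T_{k+1}\|\le\tfrac12w_{m+1}\,\mu_{k,m+1}\qquad(k\ge-1). \tag{4.2}$$

Consequently the formulas

$$u_k'(0)=1,\qquad u_k'(m+1)=-(T_{k+1}u_k)(m)/w_{m+1}$$

define a continuous map of $\mathcal U$ into itself. By the Schauder–Tychonoff theorem it has a fixed point.

At the fixed point, $E_k=W+T_k$ satisfies $E_{k+1}s_k=0$, and hence $E_ks_k=-x_{k+1}$. With $B_k=I+E_k$ this gives

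$$B_ks_k=-x_k,\qquad B_{k+1}-B_k=\frac{x_{k+1}s_k^T}{\|s_k\|^2}=\frac{(s_k-B_ks_k)s_k^T}{\|s_k\|^2}.$$

These are the equations of the good method for $f(x)=x$.

By (4.2) with $k=-1$, we have $E_0=\operatorname{diag}(w_1,w_2,\dots)\,Q$, where $Q$ is a shift plus an operator whose row $m$ has norm at most $2^{-m-2}$. Thus $\|Q\|\le2$ and $\sigma_j(E_0)\le\tau_j$. By Theorem 2.3, the method is well defined.

Finally, $\|x_0\|\le4$, while

$$\|x_{2k}\|\ge|x_{2k}(0)|\ge\gamma_{2k}\ge(96k^2)^{-2k}(\tau_1\cdots\tau_k)^2.$$

Since $4(96k^2)^{2k}\le(14k)^{4k}$, the theorem follows. ∎

**Corollary 4.3:** Let $\tau$ be as in Theorem 4.2, and suppose that $\ln(1/\tau_j)/\ln j\to\infty$. Consider all nonterminating runs of the good method on linear systems in $\ell^2$ with $\sigma_j(E_0)\le\tau_j$ for all $j$. The least value of

$$\limsup_{k\to\infty}\frac{\ln(\|e_{2k}\|/\|e_0\|)}{\ln(\tau_1\cdots\tau_k)}$$

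over these runs is exactly $2$.

*Proof:* Let $\Lambda_k=-\ln(\tau_1\cdots\tau_k)$, so that $\Lambda_k/(k\ln k)\to\infty$. By (2.8), every run satisfies

$$\sum_{j\le k}\ln\frac{\|e_0\|}{\|e_{2j}\|}\ge2\sum_{j\le k}\Lambda_j-O(k^2)=(2-o(1))\sum_{j\le k}\Lambda_j.$$

So the upper limit is at least $2$. For the run of Theorem 4.2 it is at most $2$. ∎

## 5. Concluding Remarks

The mechanism that makes Broyden's method terminate is at work long before step $2n$, and it survives in infinite dimensions. When the singular values have a doubling bound, it makes the good method as fast in the worst case as any deterministic method with one function value per step, up to a constant factor per step. Enforcing more secant equations can then improve the worst-case constant, but not the power of $k$.

For example, let $B_0=I$ and $f'(x^*)=I+K$, and assume (3.1) and the hypotheses of Lemma 3.1(b). If $K$ is the inverse Dirichlet Laplacian on a bounded domain in $\mathbb R^d$ composed with a bounded operator, then $\sigma_j=O(j^{-2/d})$. The error is then eventually at most $(Ck^{-2/d})^k$, which improves on the classical rate for $d\le3$. If $K$ is an integral operator with an analytic kernel on a compact interval, its singular values decay geometrically, and the error is eventually at most $\exp(-c'k^2)$.

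One constant remains undetermined. Take linear problems with $\sigma_j\le q^j$, where $0<q<1$, and write the relative error after an even number $N$ of steps as $q^{c_NN^2}$. Theorem 2.3 gives $\liminf c_N\ge1/8$. Corollary 4.3 shows that the worst value of $\limsup c_N$ is exactly $1/4$, whereas GMRES guarantees $1/2$. The worst value of $\liminf c_N$ therefore lies between $1/8$ and $1/4$, but we have not found it.
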